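\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\numberwithin{prop}{section}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\title[A malicious expert versus multiplicative weights]{A potential identity for a malicious expert versus the multiplicative weights algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A forecaster combines two experts by multiplicative weights with parameter $\epsilon$. One expert is right with probability $\mu$, while the other knows the outcomes and acts online to maximize the forecaster's loss. Bayraktar, Poor and Zhang showed that the long-run loss per round exceeds $1-\mu$ and is at most $1-\mu^2$, using viscosity solutions for the upper bound. We deduce both bounds from one identity, whose proof is two lines of algebra and a telescoping sum. The identity also closes the gap between them: from equal initial weights, the long-run loss per round is exactly $1-\mu+\mu(1-\mu)\frac{1-\epsilon}{2(1+\epsilon)}$. The same computation applies to a decreasing learning rate.
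\end{abstract}

\maketitle

\section{Introduction}

The multiplicative weights algorithm \cite{LW} is a basic method for prediction with expert advice; see \cite{CL} for the general theory. It averages the experts' predictions and multiplies an expert's weight by $\epsilon\in(0,1)$ after each of his mistakes. Truong and Kiyavash \cite{TK} asked how much damage can be done by an expert who deliberately works against the forecaster. Such an expert must balance two effects, since a lie raises the present loss but reduces his later influence.

We study the two-expert model with absolute loss used in \cite{EKLP,BPZ}. The honest expert is right with probability $\mu\in(0,1)$, and the malicious expert knows the outcomes. Let $V(N,\rho)$ be the largest expected loss that the malicious expert can cause in $N$ rounds from initial weight $\rho$.

Etesami, Kiyavash, Leon and Poor \cite{EKLP} proved that if all his decisions are fixed in advance, the best he can obtain from equal weights is $1-\mu$ per round asymptotically, which is the error rate of the honest expert. For online strategies, the main result of Bayraktar, Poor and Zhang \cite{BPZ} is the pair of bounds
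\begin{align}
\limsup_{N\to\infty}\frac{V(N,1/2)}{N}&\le 1-\mu^2,\label{eq:upper}\\
\liminf_{N\to\infty}\frac{V(N,\rho)}{N}&\ge 1-\mu+\mu(1-\mu)(\rho-g(\rho))>1-\mu,\label{eq:lower}
\end{align}
where $g(\rho)$ is the weight of the malicious expert after a round in which he alone is wrong. Their proof of \eqref{eq:upper}, the only earlier one we know, passes to a Hamilton--Jacobi equation with a discontinuous Hamiltonian. It verifies an explicit viscosity solution, obtains uniqueness from the regional control theory of \cite{BBC}, and returns to the discrete problem by the method of \cite{BS}.

Here both bounds are read off from an exact formula for the loss of an arbitrary strategy, Proposition~\ref{prop:identity}. The proof uses no dynamic programming, scaling limit or outside theorem. It also shows that \eqref{eq:lower} is sharp at $\rho=1/2$, with a bounded error term: for every $N$,
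\begin{equation}\label{eq:exact}
0\le V(N,1/2)-\left(1-\mu+\mu(1-\mu)\frac{1-\epsilon}{2(1+\epsilon)}\right)N\le\frac1{1-\epsilon}.
\end{equation}

Several ingredients have earlier sources. Adding the increment of a potential to the reward is a standard device for Markov decision processes \cite{Put,NHR}, and the offline analysis in \cite{EKLP} telescopes a logarithmic potential up to an error term. For an adversary who controls both experts, Gravin, Peres and Sivan \cite{GPS} observed that a round trip between two neighboring weights yields regret equal to their difference, and that this difference is largest next to equal weights. The strategy in our lower bound is that of \cite{BPZ}. What we add is the particular potential \eqref{eq:Phi}, which makes the accounting exact in each round of the stochastic model, and the resulting matching upper bound.

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:upper} proves the identity and the upper bounds, and Section~\ref{sec:lower} proves the lower bound. The proof of \eqref{eq:upper}--\eqref{eq:exact} consists of Propositions~\ref{prop:identity}, \ref{prop:upper} and~\ref{prop:lower}. The two supplementary results of \cite{BPZ} are treated in Section~\ref{sec:scaled}, on initial weights that vary with $N$, and in Section~\ref{sec:adaptive}, on the adaptive algorithm, whose update rule needs a correction. Section~\ref{sec:conclusions} concludes. Numbered references to \cite{BPZ} are to its arXiv version.

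\section{Problem formulation}\label{sec:problem}

Fix $\mu,\epsilon\in(0,1)$. In round $t\ge1$ the outcome is $y_t\in\{0,1\}$ and expert $i\in\{1,2\}$ predicts $x_t^i\in\{0,1\}$, with loss $l_t^i:=|x_t^i-y_t|$. The forecaster gives weight $p_t$ to expert~1, starting from $p_1=\rho\in(0,1)$, and predicts $p_tx_t^1+(1-p_t)x_t^2$. His absolute loss and his next weight are
\[
l_t=p_tl_t^1+(1-p_t)l_t^2,\qquad
p_{t+1}=\frac{p_t\epsilon^{l_t^1}}{p_t\epsilon^{l_t^1}+(1-p_t)\epsilon^{l_t^2}}.
\]

Expert~1 is malicious. Using his information $\mathcal G_t$, which contains the past rounds and $y_t$, he chooses to lie ($\alpha_t=L$, so $l_t^1=1$) or to tell the truth ($\alpha_t=T$, so $l_t^1=0$). Expert~2 is honest: $l_t^2=0$ with probability $\mu$, independently of $\mathcal G_t$. For a strategy $\alpha=(\alpha_t)_{t\ge1}$ we write
\[
V^\alpha(N,\rho):=\E\sum_{t=1}^N l_t,\qquad V(N,\rho):=\max_\alpha V^\alpha(N,\rho).
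\]

The weight moves by the following bijection $g$ of $(0,1)$, whose iterates are explicit:
\[
g(p):=\frac{\epsilon p}{1-p+\epsilon p}<p,\qquad
g^{k}(p)=\frac{\epsilon^kp}{1-p+\epsilon^kp}\quad(k\in\mathbb Z).
\]
Indeed, the weight changes only when the experts disagree, and conditionally on $\mathcal G_t$ a round is described by
\begin{equation}\label{eq:round}
\begin{array}{c|c|l}
\alpha_t&\text{expected loss}&\text{next weight}\\ \hline
L&1-\mu+\mu p_t& g(p_t)\text{ with probability }\mu,\text{ otherwise }p_t\\
T&(1-\mu)(1-p_t)& g^{-1}(p_t)\text{ with probability }1-\mu,\text{ otherwise }p_t.
\end{array}
\end{equation}

\section{Upper bound on the value function}\label{sec:upper}

A lie at weight $q$ may move the weight to $g(q)$, and a truthful prediction at weight $g(q)$ may move it back to $q$. We choose a potential that makes these two actions equally profitable.

\subsection{Potential identity}
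Define
\begin{equation}\label{eq:Phi}
\Phi(p):=\mu p+\sum_{k\ge1}g^k(p)\ge0.
\end{equation}
The series converges because $g^k(p)\le\epsilon^kp/(1-p)$. Shifting its index gives
\begin{equation}\label{eq:difference}
\Phi(q)-\Phi(g(q))=\mu q+(1-\mu)g(q).
\end{equation}
Put $q_t:=p_t$ if $\alpha_t=L$, and $q_t:=g^{-1}(p_t)$ if $\alpha_t=T$. In either case, the only move possible in round $t$ is between $q_t$ and $g(q_t)$.

\begin{prop}\label{prop:identity}
For every strategy $\alpha$, every $\rho\in(0,1)$ and every $N$,
\begin{equation}\label{eq:identity}
V^\alpha(N,\rho)=(1-\mu)N+\mu(1-\mu)\sum_{t=1}^N\E\big[q_t-g(q_t)\big]+\Phi(\rho)-\E\,\Phi(p_{N+1}).
\end{equation}
\end{prop}

\begin{proof}
Write $q=q_t$. By \eqref{eq:round} and \eqref{eq:difference}, the conditional expectation of $l_t+\Phi(p_{t+1})-\Phi(p_t)$ given $\mathcal G_t$ is
\begin{align*}
1-\mu+\mu q-\mu\big(\mu q+(1-\mu)g(q)\big)&\qquad\text{if }\alpha_t=L,\\
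(1-\mu)(1-g(q))+(1-\mu)\big(\mu q+(1-\mu)g(q)\big)&\qquad\text{if }\alpha_t=T.
\end{align*}
Expanding either line gives
\begin{equation}\label{eq:step}
\E\big[l_t+\Phi(p_{t+1})-\Phi(p_t)\,\big|\,\mathcal G_t\big]=1-\mu+\mu(1-\mu)\big(q_t-g(q_t)\big).
\end{equation}
Take expectations and sum over $t$.
\end{proof}

\subsection{Upper bounds \eqref{eq:upper} and \eqref{eq:exact}}
It remains to estimate $q_t-g(q_t)$. The trivial estimate gives \eqref{eq:upper}, and the best one gives the upper half of \eqref{eq:exact}.

\begin{prop}\label{prop:upper}
For every $\rho\in(0,1)$ and every $N$,
\[
V(N,\rho)\le(1-\mu^2)N+\Phi(\rho),
\]
so \eqref{eq:upper} holds. Moreover, the upper bound in \eqref{eq:exact} holds.
\end{prop}

\begin{proof}
For the first claim, use $q_t-g(q_t)\le1$ and $\Phi(p_{N+1})\ge0$ in \eqref{eq:identity}, and note that $1-\mu+\mu(1-\mu)=1-\mu^2$.

For the second, let $\rho=1/2$. Then each $q_t$ has the form $q=g^k(1/2)=1/(1+\epsilon^{-k})$ with $k\in\mathbb Z$, and
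\begin{equation}\label{eq:gap}
q-g(q)=\frac{1-\epsilon}{1+\epsilon+\epsilon^{-k}+\epsilon^{k+1}}.
\end{equation}
For integer $k$ we have $\epsilon^{-k}+\epsilon^{k+1}-(1+\epsilon)=(\epsilon^{-k}-1)(1-\epsilon^{k+1})\ge0$. Hence $q_t-g(q_t)\le\frac{1-\epsilon}{2(1+\epsilon)}$. Insert this in \eqref{eq:identity}, together with $\Phi(1/2)\le\sum_{k\ge0}\epsilon^k=1/(1-\epsilon)$.
\end{proof}

\subsection{Initial weights depending on the horizon}\label{sec:scaled}
The PDE argument in \cite[Section 3.3]{BPZ} also covers initial weights exponentially close to $0$ or $1$. This extension is not needed elsewhere, but it too follows from \eqref{eq:identity}.

\begin{prop}\label{prop:scaled}
Let $x\in\mathbb R$ and $\rho_N:=1/(1+\epsilon^{-Nx})$. Then
\[
\limsup_{N\to\infty}\frac{V(N,\rho_N)}N\le
\begin{cases}
1-\mu,&x\ge1-\mu,\\
1-\mu^2-\mu x,&-\mu\le x\le1-\mu,\\
1,&x\le-\mu.
\end{cases}
\]
\end{prop}

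\begin{proof}
The case $x\le-\mu$ is trivial and the case $x=0$ is \eqref{eq:upper}. Set $\theta:=\min\{1,x/(1-\mu)\}$ if $x>0$, and $\theta:=-x/\mu$ if $-\mu<x<0$. Fix $s\in(0,\theta)$. Let $B_N$ count the rounds $t\le sN$ in which expert~2 is wrong (if $x>0$) or right (if $x<0$). Its law does not depend on $\alpha$, and $N|x|-B_N\to\infty$ in probability by the law of large numbers.

Write $p_t=1/(1+\epsilon^{-X_t})$. The process $X$ starts at $Nx$ and has increments $l_t^1-l_t^2$, so $|X_t|\ge N|x|-B_N$ for $t\le sN$. Formula \eqref{eq:gap} is valid for real $k$, and applies to $q_t$ with $k\in\{X_t,X_t-1\}$. It gives $q_t-g(q_t)\le\min\{1,\epsilon^{|X_t|-1}\}$. The sum in \eqref{eq:identity} is therefore at most $(1-s)N+o(N)$, uniformly in $\alpha$. Also $g^k(\rho_N)\le\min\{1,\epsilon^{k+Nx}\}$, so $\Phi(\rho_N)\le N\max\{-x,0\}+O(1)$. Letting $N\to\infty$ and then $s\uparrow\theta$, we obtain
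\[
\limsup_{N\to\infty}\frac{V(N,\rho_N)}N\le1-\mu+\mu(1-\mu)(1-\theta)+\max\{-x,0\},
\]
which is the stated bound.
\end{proof}

\section{Lower bound on the value function}\label{sec:lower}

We apply the identity to the strategy $\alpha^\rho$ of \cite{BPZ}, which lies at weight $\rho$ and tells the truth at weight $g(\rho)$.

\begin{prop}\label{prop:lower}
For every $\rho\in(0,1)$ and every $N$,
\[
V(N,\rho)\ge V^{\alpha^\rho}(N,\rho)\ge\big(1-\mu+\mu(1-\mu)(\rho-g(\rho))\big)N.
\]
\end{prop}

\begin{proof}
Under $\alpha^\rho$ the weight stays in $\{\rho,g(\rho)\}$ and $q_t=\rho$ for all $t$. By \eqref{eq:difference}, $\Phi(p_{N+1})\le\Phi(\rho)$. Now apply \eqref{eq:identity}.
\end{proof}

Since $g(\rho)<\rho$, this proves \eqref{eq:lower}. Since $\frac12-g(\frac12)=\frac{1-\epsilon}{2(1+\epsilon)}$, it also completes the proof of \eqref{eq:exact}. In particular, from equal weights, the threshold rule ``lie if and only if $p_t\ge1/2$'' is within $1/(1-\epsilon)$ of optimal for every horizon. Threshold rules were suggested by the experiments in \cite{TK}.

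\section{Asymptotically optimal strategy for the forecaster}\label{sec:adaptive}

Against any forecaster who predicts a weighted average of the two experts, constant lying gives $l_t\ge l_t^2$, and hence an expected loss of at least $1-\mu$ per round. A decreasing learning rate attains this value asymptotically. Let $\eta_t:=\sqrt{8(\ln2)/t}$ and
\begin{equation}\label{eq:adaptive}
p_t=f_t(X_t),\qquad f_t(k):=\frac1{1+e^{\eta_tk}},\qquad X_t:=\sum_{s<t}(l_s^1-l_s^2).
\end{equation}
Thus expert $i$ has weight proportional to $\exp(-\eta_t\sum_{s<t}l_s^i)$. Denote the corresponding value function by $V^*(N,1/2)$. The next proposition is what the argument of \cite[Proposition 5.1]{BPZ} establishes, by quoting the regret bound \cite[Theorem 2.3]{CL}. We prove it directly from \eqref{eq:step}, using the familiar device of a potential that is monotone in the learning rate.

\begin{prop}\label{prop:adaptive}
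For every $N$,
\[
0\le V^*(N,1/2)-(1-\mu)N\le\frac{\mu(1-\mu)}4\sum_{t=1}^N\eta_t+\frac1{\eta_{N+1}}+\frac12=O(\sqrt N).
\]
In particular, $V^*(N,1/2)/N\to1-\mu$.
\end{prop}

\begin{proof}
The lower bound was noted above. Let $\Phi_t(k):=\mu f_t(k)+\sum_{j>k}f_t(j)$ and $\Psi_t(k):=\Phi_t(k)-\Phi_t(0)$ for $k\in\mathbb Z$. With $\epsilon=e^{-\eta_t}$ we have $g(f_t(k))=f_t(k+1)$ and $\Phi(f_t(k))=\Phi_t(k)$, and the passage from $f_t(X_t)$ to $f_t(X_{t+1})$ obeys \eqref{eq:round}. Since $|f_t'|\le\eta_t/4$, equation \eqref{eq:step} gives
\[
\E\big[l_t+\Psi_t(X_{t+1})-\Psi_t(X_t)\big]\le1-\mu+\mu(1-\mu)\eta_t/4.
\]
By \eqref{eq:difference},
\[
\Psi_t(k)=
\begin{cases}
-\sum_{j=0}^{k-1}\big(\mu f_t(j)+(1-\mu)f_t(j+1)\big),&k\ge0,\\[3pt]
\phantom{-}\sum_{j=k}^{-1}\big(\mu f_t(j)+(1-\mu)f_t(j+1)\big),&k<0.
\end{cases}
\]
As a function of $t$, $f_t(j)$ is nondecreasing for $j\ge0$ and nonincreasing for $j\le0$. Hence $\Psi_{t+1}\le\Psi_t$, and we may replace $\Psi_t(X_{t+1})$ by $\Psi_{t+1}(X_{t+1})$ in the inequality above. Sum over $t$, and use $\Psi_1(X_1)=0$ and
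\[
-\Psi_{N+1}(k)\le\Phi_{N+1}(0)\le\frac12+\sum_{j\ge1}e^{-\eta_{N+1}j}\le\frac12+\frac1{\eta_{N+1}}.\qedhere
\]
\end{proof}

The regret bound quoted in \cite[Section 5]{BPZ} concerns the weights \eqref{eq:adaptive}. The update displayed there, however, is the recursion
\begin{equation}\label{eq:recursive}
p_{t+1}=\frac{p_te^{-\eta_tl_t^1}}{p_te^{-\eta_tl_t^1}+(1-p_t)e^{-\eta_tl_t^2}}.
\end{equation}
The two rules agree for a constant learning rate but not for a varying one. Mirror descent rules such as \eqref{eq:recursive} are known to admit linear regret \cite{OP}; see also \cite{AAKLM} for a comparison of the two rules under corruption. The same failure occurs in the present model, so \cite[Proposition 5.1]{BPZ} has to be read with \eqref{eq:adaptive}.

\begin{prop}\label{prop:recursive}
Let $W(N)$ be the value function under \eqref{eq:recursive} with $p_1=1/2$. Then
\[
\liminf_{N\to\infty}\frac{W(N)}N\ge1-\mu^2>1-\mu.
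\]
\end{prop}

\begin{proof}
Fix $a\in(\mu^2,1)$. Let the malicious expert tell the truth in the first $M:=\lfloor aN\rfloor$ rounds and lie afterwards. Then $p_{N+1}=1/(1+e^{Z_N})$, where $Z_N:=\sum_{t\le N}\eta_t(l_t^1-l_t^2)$ has independent summands. Its variance is $O(\ln N)$ and its mean is
\[
\mu\sum_{t\le N}\eta_t-\sum_{t\le M}\eta_t=2\eta_1(\mu-\sqrt a)\sqrt N+O(1).
\]
By Chebyshev's inequality $Z_N\to-\infty$ in probability, so $\E\,p_{N+1}\to1$. For $M<t\le N$ the weight does not increase, and $l_t\ge p_t\ge p_{N+1}$. Hence $\liminf_N W(N)/N\ge1-a$. Let $a\downarrow\mu^2$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Up to a telescoping term, each round costs the forecaster the honest error rate $1-\mu$ plus $\mu(1-\mu)$ times the size of the weight change at stake. Bounding that size by $1$ gives \eqref{eq:upper}, holding it constant gives \eqref{eq:lower}, and maximizing it gives the exact rate \eqref{eq:exact}. This also suggests why the PDE bound is not sharp: in the scaling limit the weight becomes a step function, whose single jump has size $1$. Under the adaptive rule \eqref{eq:adaptive} the size tends to zero, and so does the average excess loss.

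\begin{thebibliography}{99}

\bibitem{AAKLM} I.~Amir, I.~Attias, T.~Koren, R.~Livni, and Y.~Mansour, \emph{Prediction with corrupted expert advice}, Advances in Neural Information Processing Systems 33, 2020; arXiv:2002.10286.

\bibitem{BBC} G.~Barles, A.~Briani, and E.~Chasseigne, \emph{A Bellman approach for regional optimal control problems in $\mathbb R^N$}, SIAM J. Control Optim., 52 (2014), pp.~1712--1744.

\bibitem{BS} G.~Barles and P.~E. Souganidis, \emph{Convergence of approximation schemes for fully nonlinear second order equations}, Asymptotic Anal., 4 (1991), pp.~271--283.

\bibitem{BPZ} E.~Bayraktar, H.~V. Poor, and X.~Zhang, \emph{Malicious experts versus the multiplicative weights algorithm in online prediction}, IEEE Trans. Inform. Theory, 67 (2021), pp.~559--565; arXiv:2003.08457.

\bibitem{CL} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}, Cambridge University Press, 2006.

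\bibitem{EKLP} S.~R. Etesami, N.~Kiyavash, V.~Leon, and H.~V. Poor, \emph{Optimal adversarial policies in the multiplicative learning system with a malicious expert}, IEEE Trans. Inf. Forensics Secur., 16 (2021); arXiv:2001.00543.

\bibitem{GPS} N.~Gravin, Y.~Peres, and B.~Sivan, \emph{Tight lower bounds for multiplicative weights algorithmic families}, ICALP 2017, LIPIcs 80, Art.~48; arXiv:1607.02834.

\bibitem{LW} N.~Littlestone and M.~K. Warmuth, \emph{The weighted majority algorithm}, Inform. and Comput., 108 (1994), pp.~212--261.

\bibitem{NHR} A.~Y. Ng, D.~Harada, and S.~Russell, \emph{Policy invariance under reward transformations: theory and application to reward shaping}, Proceedings of the 16th International Conference on Machine Learning, 1999.

\bibitem{OP} F.~Orabona and D.~P\'al, \emph{Scale-free online learning}, Theoret. Comput. Sci., 716 (2018), pp.~50--69; arXiv:1601.01974.

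\bibitem{Put} M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}, Wiley, 1994.

\bibitem{TK} A.~Truong and N.~Kiyavash, \emph{Optimal adversarial strategies in learning with expert advice}, Proceedings of the 52nd IEEE Conference on Decision and Control, 2013.

\end{thebibliography}
\end{document}
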